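# Admissibility of Linear Classification Rules and Minors of the Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many regularized versions of linear discriminant analysis have been proposed for two $p$-variate normal populations with a common unknown covariance matrix. We ask which of them are admissible, among all rules, with respect to the two expected probabilities of misclassification (EPMC). Let the training samples have a common size larger than $p\ge2$. Consider any measurable rule that is linear in the new observation, invariant under shifts and change of sign, and symmetric in the two groups. We show that it is admissible if and only if it cuts at the midpoint of the sample means with a coefficient vector proportional to $\nabla\varphi(S)(\bar x_1-\bar x_2)$. Here $S$ is the pooled sum of squares matrix and $\varphi$ is an increasing linear combination of minors of $S$. The necessity part holds for equal sample sizes as soon as $S$ is nonsingular, and every rule that it excludes can be strictly improved in both EPMCs at every parameter value. In the setting of the characterization, the orthogonally invariant admissible rules form a simplex whose $p$ vertices run from the Euclidean distance rule to Fisher's rule, and a ridge-type rule is admissible only if its ridge parameter does not depend on the data. For unequal sample sizes and nonsingular $S$, every shift- and sign-invariant linear rule that separates the sample means at their midpoint is inadmissible.

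*Key words and phrases:* Admissibility, elementary symmetric function, linear discriminant analysis, minor, misclassification error, multivariate normal, ridge-type estimation, Wishart distribution.

## 1 Introduction

Let $\Pi_i$, $i=1,2$, be the population $\mathcal N_p(\mu_i,\Sigma)$, where $\mu_1\ne\mu_2$ and $\Sigma>0$ are unknown. A new observation $x$ is to be assigned to one of them with the help of independent training samples $x_{i1},\dots,x_{iN_i}$, with means $\bar x_i$. Put $N=N_1+N_2$, $n=N-2$ and
$$S=\sum_{i=1}^2\sum_{j=1}^{N_i}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)',\qquad d=\bar x_1-\bar x_2,\qquad y=x-\tfrac12(\bar x_1+\bar x_2).$$
Fisher's linear discriminant analysis (LDA) and its ridge-type version (RLDA) are the cases $\hat\lambda=0$ and $\hat\lambda>0$ of the rule
$$d'(S+\hat\lambda I)^{-1}y>0\quad\Longrightarrow\quad x\in\Pi_1. \tag{1.1}$$

Since $S^{-1}$ is unstable for large $p$, many substitutes for it have been proposed; see Friedman (1989), Bickel and Levina (2004) and Srivastava and Kubokawa (2007). Kubokawa, Hyodo and Srivastava (2011) took $\hat\lambda=c_n\operatorname{tr}S/(np)$ and expanded the expected probability of misclassification (EPMC) to second order as $p/n\to\gamma<1$. This gave a condition on the parameters under which RLDA improves on LDA. Dobriban and Wager (2018) and Wang and Jiang (2018) obtained limiting errors for ridge parameters of order $n$. These results compare given rules asymptotically, and they leave two problems:

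(I) Is a given regularized rule admissible in finite samples, or can its EPMCs be reduced for all values of the parameters?

(II) Which linear rules are admissible at all?

The classical results establish the admissibility of particular rules. Ellison (1962) treated the likelihood ratio rule for known $\Sigma$. Das Gupta (1965) and Kiefer and Schwartz (1965) studied it for unknown $\Sigma$, where it coincides with LDA if $N_1=N_2$. Nishida (1993) gave further admissible procedures by the Bayes method. Anderson and Bahadur (1962) determined the best linear rules when the populations are known. For estimation of a normal mean, Cohen (1966) found all admissible linear estimators. We know of no corresponding result for classification with training samples.

In this paper we solve (II), and hence (I), for $N_1=N_2>p\ge2$ and linear rules that are invariant under shifts and change of sign and symmetric in the two groups. No smoothness is assumed, and the rule may use the training data in any way. The admissible rules of this kind are exactly
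$$d'\,\nabla\varphi(S)\,y>0\quad\Longrightarrow\quad x\in\Pi_1, \tag{1.2}$$
where $\varphi$ is an increasing linear combination of minors of $S$. Thus an infinite-dimensional class of procedures is reduced to an explicit finite-dimensional one. The choice $\varphi(S)=|S+\lambda I|$ gives RLDA with a fixed ridge parameter, whereas no data-dependent $\hat\lambda$ survives. For $N_1\neq N_2$ and $n\ge p$, we show that the midpoint cut-off makes LDA and RLDA inadmissible. Consequently the rule studied by Kubokawa, Hyodo and Srivastava (2011) is inadmissible whenever $c_n>0$ and $n\ge p\ge2$.

Several tools are borrowed. The sufficiency proof adapts a prior of Kiefer and Schwartz (1965). The necessity proof uses conditional improvement by convexity, as in Matthes and Truax (1967), and changes of a set that preserve its marginals, as in Lorentz (1949). It also uses a characterization of Euclidean norms due to James (1945). The link between minors and functions that are affine in rank-one directions is familiar from the calculus of variations (Ball, Currie and Olver, 1981). The main new step is that, because $x$ can be arbitrarily far from the training data, admissibility forces a linear rule to satisfy an analogue of the Sherman–Morrison identity.

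Section 2 states the results. Section 3 proves admissibility of the rules based on minors, and Section 4 derives the necessary conditions. Section 5 lists what remains open. The algebraic lemmas and the corollaries are proved in the appendix.

## 2 Characterization of Admissible Linear Rules

A rule is a measurable function $\psi$ of the $N+1$ observations with values in $[0,1]$, the probability of assigning $x$ to $\Pi_1$. Rules that agree almost everywhere (a.e.) are identified. The EPMCs are
$$e_\psi(2|1)=E[1-\psi\mid x\in\Pi_1],\qquad e_\psi(1|2)=E[\psi\mid x\in\Pi_2].$$
A rule is *admissible* if no rule, linear or not, has both EPMCs at most as large for all parameters and one of them smaller for some parameter. It is *strictly improvable* if some rule has both EPMCs strictly smaller for all $\mu_1\ne\mu_2$ and $\Sigma>0$.

A rule is *linear* if it is the indicator of $w'y>c$, where the unit vector $w$ and the scalar $c$ are measurable functions of the training samples. We use the following conditions:

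(A1) $n\ge p\ge2$.

(A2) $(w,c)$ is unchanged when a common vector is added to all training observations, and becomes $(-w,c)$ when they are all multiplied by $-1$.

(A3) $N_1=N_2$, and $(w,c)$ becomes $(-w,-c)$ when the two samples are interchanged.

Condition (A2) says that the decision depends neither on the origin nor on the sign of the measurements. Condition (A3) says that it does not depend on the names of the groups.

A *minor polynomial* is a constant plus a linear combination of minors, principal or not, of a symmetric $p\times p$ matrix $S$. Its gradient is the symmetric matrix defined by $d\varphi=\operatorname{tr}\{\nabla\varphi(S)\,dS\}$. Let $\mathcal M$ be the set of nonconstant minor polynomials that are increasing, in the sense that $\nabla\varphi(S)\ge0$ for all $S>0$. The following lemma is proved in the appendix.

**Lemma 2.1** *(a) A minor polynomial satisfies, for all symmetric $S$, vectors $z$ and scalars $t$,*
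$$\varphi(S+tzz')=\varphi(S)+t\,z'\nabla\varphi(S)z,\qquad \nabla\varphi(S+zz')z=\nabla\varphi(S)z. \tag{2.1}$$
*Conversely, a polynomial that is affine along every line $S+tzz'$ is a minor polynomial.*

*(b) If $\varphi\in\mathcal M$, each homogeneous part of $\varphi$ is increasing, and the null space of $\nabla\varphi(S)$ is the same for all $S>0$. In particular $\nabla\varphi(S)\neq0$.*

*(c) If two nonconstant minor polynomials satisfy $\nabla\varphi_1=m\nabla\varphi_2$ a.e. on an open set, for a scalar function $m$, then $m$ is a.e. constant.*

For $\varphi\in\mathcal M$, let $\psi_\varphi$ denote the rule (1.2). Our main result is the following.

**Theorem 2.1** *Let $\psi$ be a linear rule, and assume (A1)–(A3). Then either $\psi=\psi_\varphi$ for some $\varphi\in\mathcal M$, or $\psi$ is strictly improvable. If moreover $N_1=N_2>p$, then $\psi$ is admissible if and only if $\psi=\psi_\varphi$ for some $\varphi\in\mathcal M$.*

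Since $N_1=N_2>p$ implies $n\ge2p$, the sufficiency part is contained in the next theorem, which allows unequal sample sizes.

**Theorem 2.2** *Assume (A1), and let $\varphi\in\mathcal M$. Suppose that $n\ge2p$, or that for some $\eta>0$ we have $\nabla\varphi(S)\ge0$ for all $S>-\eta I$. Then, for every constant $c_0$, the following rule is admissible:*
$$d'\nabla\varphi(S)y>\frac12\Big(\frac1{N_1}-\frac1{N_2}\Big)\varphi(S)+c_0\quad\Longrightarrow\quad x\in\Pi_1. \tag{2.2}$$

When the sample sizes differ, some correction of the cut-off is unavoidable.

**Theorem 2.3** *Assume (A1) and $N_1\ne N_2$. Every linear rule that satisfies (A2), and has $c=0$ and $w'd\ne0$ a.e., is strictly improvable.*

We next apply Theorem 2.1 to RLDA. The value $\hat\lambda=\infty$ in (1.1) means the Euclidean distance rule $d'y>0$.

**Corollary 2.1** *Assume (A1) and $N_1=N_2$. Let $\hat\lambda\in[0,\infty]$ be a function of the training data that is unchanged by shifts, change of sign and interchange of the samples. If $\hat\lambda$ is not a.e. constant, then (1.1) is strictly improvable. If $\hat\lambda$ is a constant in $(0,\infty]$, then (1.1) is admissible.*

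Let $\sigma_k(S)$ be the $k$-th elementary symmetric function of the eigenvalues of $S$, with $\sigma_0=1$. It is also the sum of the principal minors of order $k$.

**Corollary 2.2** *Let $N_1=N_2>p\ge2$. An orthogonally invariant linear rule satisfying (A2) and (A3) is admissible if and only if it equals $\psi_\varphi$ with*
$$\varphi=\sum_{k=1}^pc_k\sigma_k,\qquad c_k\ge0,\qquad\sum_{k=1}^pc_k=1 .$$
*Different coefficients give different rules. Exactly $p$ of these rules are also invariant under a common change of scale, namely $\psi_{\sigma_1},\dots,\psi_{\sigma_p}$.*

The vertex $\sigma_1$ of this simplex is the Euclidean distance rule, and $\sigma_p$ is LDA. Fixed ridge parameters trace the curve $c_k\propto\lambda^{p-k}$. The discriminant function of the $k$-th vertex is
$$d'\nabla\sigma_k(S)y=\sum_{|J|=k}|S_{JJ}|\;d_J'S_{JJ}^{-1}y_J,$$
a determinant-weighted sum of Fisher's functions over all sets $J$ of $k$ variables. The same matrix average occurs in volume sampling (Rodomanov and Kropotov, 2020). In high dimension the vertices are close to ridge rules.

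**Proposition 2.1** *Let $1\le k<p$, and let $S>0$ have condition number $\kappa$. Put $r_k=\sigma_k(S)/\sigma_{k-1}(S)$ and $\widehat\Sigma_k=\sigma_k(S)\{\nabla\sigma_k(S)\}^{-1}$. Then*
$$S+r_{k+1}I\le\widehat\Sigma_k\le S+r_kI,\qquad \frac{r_k}{r_{k+1}}\le\Big(1+\frac1k\Big)\Big(1+\frac{\kappa}{p-k}\Big). \tag{2.3}$$
*Suppose that $N_1=N_2$, $p/n\to\gamma\in(0,1)$ and $\min(k,p-k)\to\infty$, while the Mahalanobis distance and the condition number of $\Sigma$ stay bounded. Then the EPMCs of $\psi_{\sigma_k}$ and of (1.1) with $\hat\lambda=r_k$ differ by $o(1)$.*

So, for $N_1=N_2>p$, the rules $\psi_{\sigma_k}$ are admissible and scale-invariant substitutes for RLDA.

**Remark 2.1** Theorem 2.1 remains true for the average of the two EPMCs, provided that the competitors are shift-invariant. By sufficiency, such a competitor may be taken to be a function $\psi^*(S,d,y)$. Both EPMCs of $\{\psi^*(S,d,y)+1-\psi^*(S,d,-y)\}/2$ equal the average EPMC of $\psi^*$, and the two EPMCs of $\psi_\varphi$ are equal. Hence an improvement on $\psi_\varphi$ in the average would give an improvement in the pair.

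## 3 Admissibility of the Rules Based on Minors

Let $T$ be the sum of squares matrix of all $N+1$ observations about their mean. Put $\alpha_i=1+1/N_i$. If $x$ is added to the $i$-th sample, the within-group matrix becomes $S_i=S+\alpha_i^{-1}(x-\bar x_i)(x-\bar x_i)'$, and
$$T=S_1+v_1v_1'=S_2+v_2v_2'. \tag{3.1}$$
Here $v_1$ and $v_2$ are the normalized between-group contrasts,
$$v_1=k_1\{(N_1+\tfrac12)d+y\},\qquad v_2=k_2\{(N_2+\tfrac12)d-y\}, \tag{3.2}$$
with $k_1^2=N_2/\{(N_1+1)(N+1)\}$ and $k_2^2=N_1/\{(N_2+1)(N+1)\}$.

Let $P_{\mu,\Sigma}$ be the distribution under which all $N+1$ observations are independent $\mathcal N_p(\mu,\Sigma)$. When $x\in\Pi_i$, the density of the observations with respect to $P_{\mu,\Sigma}$ is
$$\exp(\beta'v_i-\beta'\Sigma\beta/2). \tag{3.3}$$
In this formula $\mu$ is the expectation of the overall mean and $\beta=\Sigma^{-1}E[v_i]$. For each $i$ and $\Sigma$, the pair $(\mu,\beta)$ takes all values with $\beta\neq0$.

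We first represent $\nabla\varphi$, up to a scalar factor, as a Laplace transform of nonnegative definite matrices.

**Lemma 3.1** *For $\varphi\in\mathcal M$ there is a matrix function $B(\Omega)\ge0$ such that*
$$\int_{\Omega>0}B(\Omega)e^{-\operatorname{tr}\Omega T/2}\,d\Omega=|T|^{-p/2-1}\nabla\varphi(T)\qquad\text{for all }T>0 .$$

**Proof.** Let $\varphi_k$ be the part of $\varphi$ of degree $k$, $1\le k\le p$, and put $B_k(\Omega)=|\Omega|\nabla\varphi_k(\Omega^{-1})$. Lemma 2.1(b) gives $B_k\ge0$. The entries of $\nabla\varphi_k$ are combinations of minors of order $k-1$. By Jacobi's identity, those of $B_k$ are combinations of minors of $\Omega$ of order $j=p-k+1$.

Let $\Omega$ be Wishart with $p$ degrees of freedom and scale matrix $T^{-1}$. By the Cauchy–Binet formula, a minor of $\Omega$ of order $j$ has expectation $p!/(p-j)!$ times the corresponding minor of $T^{-1}$. Hence
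$$E[B_k(\Omega)]=\frac{p!}{(k-1)!}\,|T|^{-1}\nabla\varphi_k(T).$$
The density of $\Omega$ is a constant times $|T|^{p/2}|\Omega|^{-1/2}e^{-\operatorname{tr}\Omega T/2}$. We may therefore take for $B$ a positive multiple of $|\Omega|^{-1/2}\sum_k(k-1)!\,B_k(\Omega)$. ■

**Proof of Theorem 2.2.** By (2.1) and (3.1), the rule $\psi$ in (2.2) is the indicator of $G>0$, where
$$\begin{aligned}G&=2d'\nabla\varphi(S)y-(\alpha_1-\alpha_2)\varphi(S)-2c_0=\alpha_2\varphi(S_2)-\alpha_1\varphi(S_1)-2c_0\\&=\operatorname{tr}\{V\nabla\varphi(T)\}-(\alpha_1-\alpha_2)\varphi(T)-2c_0,\end{aligned}$$
and $V=\alpha_1v_1v_1'-\alpha_2v_2v_2'$. Since $\nabla\varphi(S)\ne0$, we have $G\neq0$ a.e.

Let $\psi^*$ be at least as good as $\psi$ in both EPMCs, and put $h=\psi^*-\psi$. By (3.3),
$$E_{\mu,\Sigma}[he^{\beta'v_1}]\ge0\ge E_{\mu,\Sigma}[he^{\beta'v_2}]$$
for all $\mu$, $\Sigma$ and $\beta\ne0$. Letting $\beta\to0$ gives $E_{\mu,\Sigma}[h]=0$. Averaging over $\pm\beta$ and expanding to second order then gives $E_{\mu,\Sigma}[hV]\ge0$.

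Take $\Sigma=(I+\Omega)^{-1}$ with $\Omega>0$, and average over $\mu\sim\mathcal N_p(0,(I-\Sigma)/(N+1))$. The overall mean is then $\mathcal N_p(0,I/(N+1))$ and is independent of the contrasts. So the mixture has density $|I+\Omega|^{N/2}e^{-\operatorname{tr}\Omega T/2}$ with respect to $P_{0,I}$, and
$$E_{0,I}[he^{-\operatorname{tr}\Omega T/2}]=0,\qquad E_{0,I}[hVe^{-\operatorname{tr}\Omega T/2}]\ge0 . \tag{3.4}$$
By uniqueness of Laplace transforms, the first relation implies $E_{0,I}[h\mid T]=0$.

Put $\eta=0$ if $n\ge2p$. Under either hypothesis of the theorem, $\varphi(\cdot-\eta I)\in\mathcal M$. Let $B$ be the function given for it by Lemma 3.1. Multiply the second relation in (3.4) by $B(\Omega)e^{-\eta\operatorname{tr}\Omega/2}$, take the trace and integrate over $\Omega$. Since $E_{0,I}[h\mid T]=0$, the result is
$$E_{0,I}\big[\,h\,G\,|T+\eta I|^{-p/2-1}\big]\ge0. \tag{3.5}$$

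These steps are justified because $v_iv_i'\le T$ and $|T+\eta I|^{-p/2-1}$ times any polynomial in $T$ is integrable. This is clear for $\eta>0$. For $\eta=0$ it holds because $T$ is Wishart with $n+2$ degrees of freedom and $p/2+1<(n+3-p)/2$.

Finally, $hG\le0$ pointwise. Hence (3.5) forces $h=0$ a.e. ■

## 4 Necessary Conditions for Admissibility

Throughout this section we assume (A1). We often use the continuity of translation: for measurable $f$, $f(\cdot+t)\to f$ locally in measure as $t\to0$.

The statistic $\xi=(T,v_1,v_2)$ is a one-to-one function of $(S,d,y)$ with constant Jacobian. Let $\mathcal X$ be the open set on which $S>0$. When $x\in\Pi_i$, the density of $\xi$ on $\mathcal X$ is proportional to
$$|S|^{(n-p-1)/2}\exp(-\operatorname{tr}\Sigma^{-1}T/2+\beta'v_i). \tag{4.1}$$
All our improvements come from the next lemma.

**Lemma 4.1** *A rule $\psi(\xi)$ is strictly improvable in each of the following cases.*

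*(a) $0<\psi<1$ on a set of positive measure.*

*(b) $\psi$ takes only the values $0$ and $1$, and there is a bounded function $g$, compactly supported in $\mathcal X$ and not a.e. zero, with the following properties. It satisfies $g\ge0$ a.e. where $\psi=0$ and $g\le0$ a.e. where $\psi=1$, and for a.e. $T$ and all $\beta$,*
$$\iint g\,e^{\beta'v_1}dv_1dv_2\ \ge\ 0\ \ge\ \iint g\,e^{\beta'v_2}dv_1dv_2. \tag{4.2}$$

**Proof.** By (4.1), adding $\eta g|S|^{-(n-p-1)/2}$ to $\psi$, with $\eta>0$, changes $E[\psi\mid x\in\Pi_i]$ by a positive multiple of
$$\int g\exp(-\operatorname{tr}\Sigma^{-1}T/2+\beta'v_i)\,d\xi .$$

(a) Choose a compact set $E$ of positive measure on which $\psi$ is bounded away from $0$ and $1$. Let $t_{ij}$ be the translation of the $j$-th coordinate of $v_i$ by $t$. For small $t>0$, the set $F$ of those $\xi\in E$ for which all $\xi\pm t_{ij}$ lie in $E$ has positive measure. Put
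$$g=g_1-g_2,\qquad g_i=\sum_{j=1}^p\big(1_{F+t_{ij}}+1_{F-t_{ij}}-2\cdot1_F\big).$$
The two integrals in (4.2) equal $\sum_j(2\cosh t\beta_j-2)$ times $\iint1_Fe^{\beta'v_1}$ and $-\iint1_Fe^{\beta'v_2}$, respectively. So for small $\eta$ the modified function is a rule with both EPMCs strictly smaller for every $\beta\ne0$.

(b) For small $\eta$ the modified function is a rule that is at least as good as $\psi$. It lies strictly between $0$ and $1$ where $g\ne0$, so (a) applies to it. ■

Now let $\psi$ be a linear rule that satisfies (A2) and is **not strictly improvable**. Its conditional expectation given $(x,\bar x_1,\bar x_2,S)$ is a function of $\xi$ with the same EPMCs. By Lemma 4.1(a) this function takes only the values $0$ and $1$ a.e., so it equals $\psi$. We may therefore take $(w,c)$ to be a function of $(S,d)$.

By (A2), $w$ is odd and $c$ is even in $d$. Under (A3), $c$ is also odd, and so $c=0$.

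**Lemma 4.2** *We have $\psi(T,v_1,-v_2)=\psi(T,v_1,v_2)$ a.e. on the set where both points belong to $\mathcal X$.*

**Proof.** Let $g=\psi(T,v_1,-v_2)-\psi(T,v_1,v_2)$, restricted to a compact subset of $\mathcal X$ that is invariant under both changes of sign. This function is odd in $v_2$. It is also odd in $v_1$, because $\psi(T,-v_1,-v_2)=\psi(T,v_1,v_2)$. Thus both integrals in (4.2) vanish, and Lemma 4.1(b) gives $g=0$ a.e. ■

**Proof of Theorem 2.3.** Suppose that $\psi$ is not strictly improvable. By (3.2), reversing $v_2$ with $T$ and $v_1$ fixed takes $(S,d,y)$ to $(S^*,d^*,y^*)$, where
$$d^*=\frac{(N_1-N_2)d+2y}{N+1},\qquad y^*=\frac{2(N_1+\frac12)(N_2+\frac12)d-(N_1-N_2)y}{N+1},$$
and $S^*-S$ is a quadratic form in $(d,y)$. Restrict $(S,d)$ to a small neighborhood of $(I,0)$ and take $y$ small, so that $S^*>0$.

Since $N_1\ne N_2$, the map $(S,d)\mapsto(S^*,d^*)$ is a diffeomorphism for each $y$, and its Jacobian is a constant not depending on $y$. Approximating $w$ by continuous functions shows that $w(S^*,d^*)$ converges in measure, as $y\to0$, to its value at $y=0$.

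At $y=0$ the vector $y^*$ is a nonzero multiple of $d^*$, so $y^{*\prime}w(S^*,d^*)\ne0$ a.e. Hence $\psi(S^*,d^*,y^*)$ converges in measure to a function with values in $\{0,1\}$.

For a.e. $y$, however, Lemma 4.2 identifies $\psi(S^*,d^*,y^*)$ with $\psi(S,d,y)$, and $\psi(S,d,y)+\psi(S,d,-y)=1$ a.e. The limit would have to be $1/2$, a contradiction. ■

From now on we also assume (A3). Put
$$u=\frac{\sqrt N}{2}\,d,\qquad z=\sqrt{\frac N{N+1}}\,y,\qquad A=S+uu',\qquad\varepsilon=(N+1)^{-1/2}.$$
Then $T=A+zz'$, and $(v_1,v_2)$ is a constant multiple of $(u+\varepsilon z,\,u-\varepsilon z)$. We regard $w$ as a function $w(A,u)$ on $\mathcal D=\{A>uu'\}$, so that $\psi$ is the indicator of $z'w(T-zz',u)>0$. Changing the sign of $z$ interchanges $v_1$ and $v_2$ and reverses the decision a.e.

**Lemma 4.3** *The following relations hold wherever the arguments of $w$ lie in $\mathcal D$.*

*(a) $\operatorname{sgn}z'w(A,u)\le\operatorname{sgn}z'w(A,u+z)$ for a.e. $(A,u,z)$.*

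*(b) For a.e. unit vector $e$ and every real $\tau$, $\operatorname{sgn}e'w(A+\tau ee',u)=\operatorname{sgn}e'w(A,u)$ for a.e. $(A,u)$.*

**Proof.** Fix $\rho>0$ and $h\ge\varepsilon|\rho-1|$, and let $L(T,u,z)=(T,u+hz,\rho z)$. We claim that
$$\psi\le\psi\circ L\quad\text{a.e. where both sides are defined.} \tag{4.3}$$
Otherwise there is a compact set $E$ of positive measure with $\psi=1$ on $E$ and $\psi=0$ on $LE$. Put
$$g_0=\rho^{-p-1}1_{LE}-1_E,\qquad g(T,u,z)=g_0(T,u,z)-g_0(T,u,-z).$$
Then $g$ is not a.e. zero and has the signs required in Lemma 4.1(b). With $f(t)=e^{\beta'(u+tz)}$, the two integrals in (4.2) are, up to a positive factor and a rescaling of $\beta$, plus and minus
$$\iint1_E\Big[\frac{f(h+\varepsilon\rho)-f(h-\varepsilon\rho)}{\rho}-\{f(\varepsilon)-f(-\varepsilon)\}\Big]du\,dz .$$
The bracket is nonnegative, because $f$ is convex, $h+\varepsilon\rho\ge\varepsilon$ and $h-\varepsilon\rho\ge-\varepsilon$. So $\psi$ would be strictly improvable. This proves (4.3), and (a) is the case $\rho=h=1$.

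For (b), let $E_\pm=\{(A,u)\in\mathcal D:\pm e'w(A,u)>0\}$. For a.e. $e$, these two sets cover $\mathcal D$ up to a null set. Let $Z$ be the set of $(\tau,s)$ such that $E_++(\tau ee',se)$ meets $E_-$ in a null set. It is closed, by continuity of translation.

Apply (4.3) with $z=re$ and $h=\varepsilon|\rho-1|$. By Fubini's theorem, for a.e. $e$,
$$\big((1-\rho^2)r^2,\ \varepsilon|\rho-1|r\big)\in Z$$
for a.e. pair of positive numbers $(r,\rho)$, and hence for all such pairs. Now fix $\tau$, put $\rho^2=1-\tau/r^2$ and let $r\to\infty$. The second coordinate is $O(1/r)$, so $(\tau,0)\in Z$. Using this for both $\tau$ and $-\tau$ proves (b). ■

By Lemma 4.3(b), $\psi$ is a.e. the indicator of $z'w(T,u)>0$. Write $|a|_T=(a'T^{-1}a)^{1/2}$. For fixed $T$, and $a,b$ in the ellipsoid $\mathcal E=\{|a|_T<1\}$, define
$$a\succ b\iff(a-b)'\,w\big(T,(a+b)/2\big)>0 .$$
Call $a$ and $b$ *comparable* if $u=(a+b)/2$ and $z=(a-b)/(2\varepsilon)$ satisfy $uu'+zz'<T$. For a.e. comparable pair, $a\succ b$ means that $\psi(T,u,z)=1$. Every point of $\mathcal E$ has a neighborhood in which all pairs are comparable. At the origin we can take $\mathcal B=\{|a|_T<\varepsilon/2\}$.

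**Lemma 4.4** *The set of $(T,a,b,c)$ such that $a,b,c$ are pairwise comparable and $a\succ b\succ c\succ a$ is null.*

**Proof.** Otherwise take a compact subset $E$ of positive measure. Let $g_0(T,\cdot,\cdot)$ be the sum of the marginal densities of $(T,a,b)$, $(T,b,c)$ and $(T,c,a)$ under Lebesgue measure on $E$. It is bounded, vanishes a.e. where $\psi=0$, and has the same marginal in its two vector arguments. Then $g(T,a,b)=g_0(T,b,a)-g_0(T,a,b)$ satisfies the conditions of Lemma 4.1(b), with equality in (4.2). This is a contradiction. ■

These restrictions force the direction of $w$ to be that of a linear function of $u$ near the origin.

**Lemma 4.5** *For a.e. $T$ there is a unique matrix $Q(T)\ge0$ of trace one such that $w(T,u)$ is a positive multiple of $Q(T)u$ for a.e. $u\in\mathcal B$.*

**Proof.** Fix $T$ outside the null sets of the preceding lemmas, and drop it from the notation. By Lemma 4.2,
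$$\operatorname{sgn}b'w(a)=\operatorname{sgn}a'w(b)\quad\text{for a.e. }a,b\in\mathcal B. \tag{4.4}$$
The right side does not change when $a$ is replaced by $ta$, $0<t<1$. So $w(ta)=w(a)$ a.e. for each such $t$.

Within this proof, extend $w$ from $\mathcal B$ to $\mathbb R^p$ by homogeneity, and define $\succ$ on $\mathbb R^p$ accordingly. The relation $\succ$ is then a.e. invariant under dilations. By scaling, Lemma 4.3(a), the absence of cycles and (4.4) hold a.e. on the whole space. In terms of $\succ$, (4.4) says that $a\succ b$ is equivalent to $a\succ-b$.

Put $H=\{b:a_0\succ b\}$. For a set of $a_0$ of positive measure, neither $H$ nor $H^c$ is null. Indeed, exactly one of $a\succ b$ and $b\succ a$ holds for a.e. pair, so the points $a_0$ with $H$ null form a null set, and so do those with $H^c$ null. We can thus choose $a_0$ so that, in addition, $H=-H$ up to a null set and
$$a\succ b\quad\text{for a.e. }(a,b)\in H^c\times H. \tag{4.5}$$

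We next show that $H$ is convex up to a null set. Fix $t\in(0,1)$ and put $b=tb_1+(1-t)b_2$. Apply Lemma 4.3(a) with $u=(b_1+b)/2$ and $z=(b_2-b_1)/2$. It shows that $b\succ b_1$ and $b\succ b_2$ hold together only for a null set of $(b_1,b_2)$. By (4.5), $b\in H$ for a.e. $(b_1,b_2)\in H\times H$.

So $H$ contains almost all of the open set on which the convolution $1_{tH}*1_{(1-t)H}$ is positive. That open set contains $tb_1+(1-t)b_2$ for any two density points $b_1,b_2$ of $H$, equal or not. Hence the set $K$ of density points of $H$ is open and convex. It is also symmetric, nonempty and different from $\mathbb R^p$.

The gauge $\|\cdot\|$ of $K$ is therefore a nonzero seminorm. By (4.5) and its rational dilations, $a\succ b$ is a.e. equivalent to $\|a\|>\|b\|$. That is,
$$\operatorname{sgn}\big(\|u+z\|-\|u-z\|\big)=\operatorname{sgn}z'w(u)\quad\text{a.e.} \tag{4.6}$$
By continuity, for all $u,z$ and $t>0$,
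$$\big(\|u+z\|-\|u-z\|\big)\big(\|u+tz\|-\|u-tz\|\big)\ge0 .$$
If $\|u+z\|=\|u-z\|>0$, the first factor takes both signs arbitrarily near $(u,z)$, so the second factor vanishes at $(u,z)$. It also vanishes if $\|u+z\|=\|u-z\|=0$.

James (1945) proved that a real normed space is an inner product space if $\|u+z\|=\|u-z\|$ always implies $\|u+tz\|=\|u-tz\|$ for all $t$. Applied to the quotient by the null space of $\|\cdot\|$, this gives $\|a\|^2=a'Qa$ for some nonzero $Q\ge0$. The form of $w$ now follows from (4.6).

For uniqueness, suppose that $Q_1a=m(a)Q_2a$ for a.e. $a$ in an open set, where $Q_1$ and $Q_2$ are nonzero symmetric matrices. Then $\{m(a)-m(b)\}\,a'Q_2b=0$ for a.e. $(a,b)$, so $m$ is a.e. constant. ■

The condition defining $Q(T)$ is a Borel condition on $(T,Q)$ with a unique solution, so $Q$ is measurable. By Lemma 4.3(b), for a.e. $(A,z)$ the linear forms $z'Q(A)u$ and $z'Q(A+zz')u$ have the same sign for a.e. small $u$. Consequently
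$$Q(A+zz')z=c(A,z)\,Q(A)z,\qquad c(A,z)>0, \tag{4.7}$$
for a.e. $(A,z)$ with $A>0$. For $Q(A)\propto A^{-1}$, this follows from the Sherman–Morrison identity. The next lemma, proved in the appendix, finds all solutions.

**Lemma 4.6** *Let $Q$ be a measurable function on $\{A>0\}$ with $Q(A)\ge0$ and $Q(A)\ne0$. If (4.7) holds a.e., there is a $\varphi\in\mathcal M$ such that $Q(A)$ is a positive multiple of $\nabla\varphi(A)$ for a.e. $A$.*

**Proof of Theorem 2.1.** Let $\psi$ not be strictly improvable, and take $\varphi$ from Lemma 4.6. By (2.1), $\nabla\varphi(A)u=\nabla\varphi(S)u$. So it remains to extend the conclusion of Lemma 4.5 from $\mathcal B$ to $\mathcal E$. By Lemma 2.1(b), the range of $\nabla\varphi(A)$ does not depend on $A$, and there are two cases.

[1] *Rank at least two.* Fix $T$ and write $Q=Q(T)$ and $q(a)=a'Qa$. Let $O\supset\mathcal B$ be the largest open subset of $\mathcal E$ on which $w(T,u)$ is a.e. a positive multiple of $Qu$.

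Suppose that $u\in O$, $q(u)>0$ and $z'Qu=0$, and that $u\pm z$ lie in an open subset of $\mathcal E$ whose points are pairwise comparable. We claim that $u+z\in O$.

For $a$ near $u+z$ and $c$ near $u-z$, the midpoint is in $O$, so the order of $a$ and $c$ is a.e. that of $q(a)$ and $q(c)$. Moreover, $q(u-z)=q(u+z)>0$, and $q$ is an open map near $u-z$. Thus, if $a$ and $b$ are close enough to $u+z$ and $q(a)>q(b)$, there is a nonempty open set of points $c$ near $u-z$ with $q(a)>q(c)>q(b)$. Lemma 4.4 gives $a\succ b$ for a.e. such pair. This proves the claim.

Now let $a\in\mathcal E$ satisfy $q(a)>0$, and suppose that $ta\in O$ for $0<t<1$. Choose $b$ with $b'Qa=0$ and $q(b)=q(a)$. For small $\theta>0$ put
$$u_0=a\cos^2\theta,\qquad u_1=u_0+b\sin\theta\cos\theta .$$
Then $u_0\in O$, $(u_1-u_0)'Qu_0=0$ and $(a-u_1)'Qu_1=0$. Two applications of the claim give $a\in O$. Hence no ray from the origin on which $q>0$ can leave $O$ before it leaves $\mathcal E$. So $\mathcal E\setminus O$ is null.

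[2] *Rank one.* Let the unit vector $f$ span the range. We must show that $w(A,u)=\operatorname{sgn}(f'u)f$ a.e. This is known when $|u|_A<\varepsilon/2$.

As $\tau\to\infty$, $|u|_{A+\tau ee'}\to\min_s|u-se|_A$. Lemma 4.3(b) therefore gives
$$\operatorname{sgn}e'w(A,u)=\operatorname{sgn}(e'f)\operatorname{sgn}(f'u) \tag{4.8}$$
for a.e. $(A,u,e)$ with $\min_s|u-se|_A<\varepsilon/2$.

The distance from $u$ to $f^\perp$ in the norm $|\cdot|_A$ is $|f'u|/(f'Af)^{1/2}$. If it is less than $\varepsilon/2$, then (4.8) holds for a.e. $e$ near some unit vector of $f^\perp$. This determines $w(A,u)$ as required.

Finally, for any $(A,u)\in\mathcal D$ and any $e$ with $e'f\ne0$, the point $(A+\tau ee',u)$ satisfies this distance condition for large $\tau$. A second application of Lemma 4.3(b) gives (4.8) a.e. without restriction.

In both cases $\psi=\psi_\varphi$. The last assertion of the theorem follows from Theorem 2.2. ■

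## 5 Concluding Remarks

For equal sample sizes larger than $p\ge2$, we have determined all admissible linear rules that are invariant under shifts and change of sign and symmetric in the groups. They are given by the gradients of increasing minor polynomials.

Under (A1) and $N_1=N_2$, this yields a quick test for a rule $d'\widehat\Sigma(S)^{-1}y>0$ with $\widehat\Sigma(S)>0$. The rule is strictly improvable unless $\widehat\Sigma(S+zz')^{-1}z$ is parallel to $\widehat\Sigma(S)^{-1}z$ a.e. For example, the diagonal rule $\widehat\Sigma(S)=\operatorname{diag}S$ fails the test.

The improved rules are randomized and need not be linear, and we have given no bound on the size of the improvement. The results are thus compatible with the good asymptotic behavior of data-dependent ridge rules.

Three cases remain open. For $N_1=N_2$ and $p\le n<2p$, each $\psi_\varphi$ is a limit of the admissible rules based on $\varphi(\cdot+\eta I)$, but we have not proved that each is itself admissible. For $N_1\ne N_2$, we have not characterized the admissible rules with arbitrary cut-off points. For $n<p$, the density (4.1) is not available.

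## A Appendix

### A.1 Proof of Lemma 2.1

(a) Every minor of $S+tzz'$ is affine in $t$, since the perturbation has rank at most one. This is the first identity in (2.1). Differentiating it in $z$ at $t=1$ gives the second.

Conversely, let $\varphi$ be affine along these lines. Then so is its homogeneous part $\varphi_k$ of degree $k\ge1$. The symmetric $k$-linear form of $\varphi_k$ therefore vanishes when two of its arguments equal $zz'$. For a $p\times k$ matrix $Z$, put $P_k(Z)=\varphi_k(ZZ')$. It follows that $P_k$ is homogeneous of degree two in each column, and that for any matrix $X$ with $p$ rows,
$$\varphi_k(XX')=\sum_{|J|=k}P_k(X_J), \tag{A.1}$$
where $X_J$ consists of the columns of $X$ indexed by $J$.

Also $P_k(ZH)=P_k(Z)$ for orthogonal $H$. The singular value decomposition now gives $P_k(ZG)=|G|^2P_k(Z)$ for every $k\times k$ matrix $G$.

By the first fundamental theorem of invariant theory (Weyl, 1939), a polynomial in $Z$ that is invariant under $Z\mapsto ZG$ for $|G|=1$ is a polynomial in the $k\times k$ minors of $Z$. So $P_k$ is a quadratic form in these minors, and is zero if $k>p$. By (A.1) and the Cauchy–Binet formula, $\varphi_k(S)$ is a linear combination of minors of $S$ of order $k$.

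(b) For a $p\times k$ matrix $Z$, the function $\varphi(tZZ')-\varphi(0)$ is nonnegative for $t>0$. It is a polynomial of degree at most $k$, and the coefficient of $t^k$ is $P_k(Z)$. Hence $P_k\ge0$.

By (A.1), $\varphi_k$ is increasing, and so is the nonnegative function
$$S\mapsto z'\nabla\varphi(S)z=\varphi(S+zz')-\varphi(S).$$
If this polynomial vanishes at some $S_0>0$, it vanishes for $0<S<S_0$, and hence identically. So the null space of $\nabla\varphi(S)$ is constant.

(c) The function $m$ agrees a.e. with a rational function, and $\nabla\varphi_1=m\nabla\varphi_2$ is then a rational identity. By (2.1), $m(S+zz')=m(S)$. Since the matrices $zz'$ span the symmetric matrices, $m$ is constant. ■

### A.2 Proof of Lemma 4.6

[1] *Removal of the factor $c$.* For $X=(z_1,\dots,z_k)$, put
$$c_k(A;X)=\prod_{j=1}^kc\Big(A+\sum_{i<j}z_iz_i',\ z_j\Big).$$
Two applications of (4.7), with the symmetry of $Q$, give
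$$z_1'Q(A+z_1z_1'+z_2z_2')z_2=c_2(A;z_1,z_2)\,z_1'Q(A)z_2\quad\text{a.e.}$$
Rotate the pair $(z_1,z_2)$ through an angle $\theta$, which leaves $z_1z_1'+z_2z_2'$ fixed. Each of the two bilinear expressions becomes a nonzero linear combination of $\cos2\theta$ and $\sin2\theta$. They have the same sign for a.e. $\theta$, so they are proportional. Thus $c_2$ is a.e. invariant under rotations.

It follows that $c_k$ is a.e. invariant under rotations of two adjacent columns, and hence under $SO(k)$. For $k>p$, the $SO(k)$-orbit of a full rank matrix $X$ is determined by $XX'$. So $c_k(A;X)=\gamma_k(A,A+XX')$ a.e., for a positive measurable function $\gamma_k$. The definition of $c_{p+2}$ then gives
$$c(A,z)\,\gamma_{p+1}(A+zz',C)=\gamma_{p+2}(A,C) \tag{A.2}$$
for a.e. $(A,z,C)$ with $C>A+zz'$.

Fix a $C$ for which (A.2) holds for a.e. $(A,z)$, and put $\mathcal O=\{0<A<C\}$. Choose a unit vector $e$ with $e'Q(A)e>0$ a.e., and a sequence $r\to0$, such that (A.2) holds for $z=re$ and a.e. $A$. By continuity of translation,
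$$c(A,re)=\frac{e'Q(A+r^2ee')e}{e'Q(A)e}\to1$$
locally in measure, and therefore $\gamma_{p+1}(\cdot,C)=\gamma_{p+2}(\cdot,C)$ a.e. By (4.7) and (A.2), the function $P(A)=\gamma_{p+1}(A,C)Q(A)$ satisfies the linear equation
$$P(A+zz')z=P(A)z \tag{A.3}$$
for a.e. $(A,z)$ with $A$ and $A+zz'$ in $\mathcal O$.

[2] *Local boundedness.* Let $A$ range over a compact subset of $\mathcal O$. Let $e_1,\dots,e_p$ be a uniformly distributed orthonormal basis, and let $t_1,\dots,t_p$ be independent and uniform on a small interval $(0,\eta)$. For a.e. $A$, almost surely,
$$\operatorname{tr}P(A)=\sum_ie_i'P(A+t_ie_ie_i')e_i\le\sum_i\operatorname{tr}P(A+t_ie_ie_i').$$
Iterate this $p$ times with independent choices. Then $\operatorname{tr}P(A)$ is bounded by a sum of $p^p$ terms $\operatorname{tr}P(A+H)$. Each $H$ is a sum of $p$ independent rank-one matrices and has the same absolutely continuous distribution.

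For small $\eta$, all the points $A+H$ lie in a fixed compact subset of $\mathcal O$. The part of that subset on which $\operatorname{tr}P>M$ has measure tending to zero as $M\to\infty$. So for large $M$, $\Pr\{\operatorname{tr}P(A+H)>M\}<p^{-p}$ uniformly in $A$. With positive probability all the terms are at most $M$, and hence $\operatorname{tr}P(A)\le p^pM$ a.e.

[3] *Integration.* We may now differentiate (A.3) in the sense of distributions. Writing $\partial_H$ for the derivative in the direction $H$, we obtain $(\partial_{zz'}P)z=0$ for a.e. $z$, and hence for all $z$. Differentiate this in $z$ in the direction $a$, and multiply by $a'$ on the left:
$$a'(\partial_{zz'}P)a=-a'(\partial_{az'+za'}P)z .$$
The right side is symmetric in $a$ and $z$. By bilinearity, $\operatorname{tr}(H\partial_KP)=\operatorname{tr}(K\partial_HP)$ for all symmetric $H$ and $K$. Since $\mathcal O$ is convex, $P=\nabla\varphi$ for a distribution $\varphi$, and $\partial_{zz'}^2\varphi=0$.

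Take a basis of the symmetric matrices consisting of matrices $zz'$. In this basis, every derivative of $\varphi$ of order greater than $p(p+1)/2$ repeats a direction and so vanishes. Thus $\varphi$ is a polynomial, and by Lemma 2.1(a) it is a minor polynomial.

Finally, let $C$ increase to infinity along a sequence of permitted values. By Lemma 2.1(c), the gradients of the resulting polynomials differ only by positive constant factors. So one $\varphi$ serves on the whole cone. It belongs to $\mathcal M$ because $Q\ge0$ and $Q\ne0$. ■

### A.3 Proofs of Corollaries 2.1 and 2.2 and Proposition 2.1

[1] *Corollary 2.1.* A constant $\lambda\in(0,\infty]$ is covered by Theorem 2.2, with $\varphi=|S+\lambda I|$ or $\varphi=\operatorname{tr}S$.

Suppose that (1.1) is not strictly improvable. By Theorem 2.1, $(S+\hat\lambda I)^{-1}d$ is a.e. a positive multiple of $\nabla\varphi(S)d$. Fix $S$ with distinct eigenvalues $\ell_i$ and work in its eigenbasis. Each coordinate of $\nabla\varphi(S)d$ has the sign of the same coordinate of $d$, so $\nabla\varphi(S)$ is diagonal. The ratio of its first two entries is $(\ell_2+\hat\lambda)/(\ell_1+\hat\lambda)$. Hence $\hat\lambda$ is a.e. a function $\lambda(S)$.

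Put $\lambda_0=\lambda(S)$ and $\lambda_1=\lambda(S+zz')$. By (2.1) and the Sherman–Morrison identity, $(S+\lambda_1I)^{-1}z$ is parallel to $(S+\lambda_0I)^{-1}z$. This forces $\lambda_1=\lambda_0$ for a.e. $(S,z)$. Iterating $p$ times gives $\lambda(C)=\lambda(S)$ for a.e. pair with $C>S$, so $\lambda$ is a.e. constant. ■

[2] *Corollary 2.2.* Each $\sigma_k$ belongs to $\mathcal M$, so the rules listed are admissible.

Conversely, let $\psi_\varphi$ be orthogonally invariant, and normalize $\varphi(0)=0$. By the uniqueness argument in Lemma 4.5 and by Lemma 2.1(c), a rule determines such a $\varphi$ up to a positive factor. So $\varphi(HSH')$ is a constant multiple of $\varphi(S)$ for each orthogonal $H$. The constant is one, since $\varphi(I)>0$.

Thus $\varphi$ is a symmetric function of the eigenvalues that is affine in each of them, which means that $\varphi=\sum c_k\sigma_k$. Lemma 2.1(b) gives $c_k\ge0$. In the same way, scale invariance holds if and only if $\varphi(tS)$ is a multiple of $\varphi(S)$ for every $t>0$, that is, if and only if one term is present. ■

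[3] *Proposition 2.1.* Let $e_{ik}$ be the $k$-th elementary symmetric function of the eigenvalues other than $\ell_i$, and put $\lambda_{ik}=e_{ik}/e_{i,k-1}$. Since $\sigma_k=\ell_ie_{i,k-1}+e_{ik}$, the matrix $\widehat\Sigma_k$ has the eigenvectors of $S$ and the eigenvalues $\ell_i+\lambda_{ik}$.

By Newton's inequalities, $\lambda_{ik}$ decreases in $k$. The same recursion shows that $r_{k+1}$ is a weighted mean of $\lambda_{ik}$ and $\lambda_{i,k+1}$, and clearly $r_1\ge\lambda_{i1}$. Hence $r_{k+1}\le\lambda_{ik}\le r_k$, which is the first part of (2.3).

Put $\pi_{ik}=\ell_i/(\ell_i+\lambda_{ik})$ and $\pi_{i0}=0$. These numbers increase in $k$, and
$$\sum_i\pi_{ik}=k,\qquad\sum_i\ell_i(1-\pi_{ik})=(k+1)r_{k+1}.$$
Therefore $kr_k-(k+1)r_{k+1}\le\max_i\ell_i$ and $(k+1)r_{k+1}\ge(p-k)\min_i\ell_i$. This gives the second part of (2.3).

The extreme eigenvalues of $\Sigma^{-1/2}S\Sigma^{-1/2}/n$ converge to $(1\pm\sqrt\gamma)^2$ (Bai and Yin, 1993), so $\kappa=O_p(1)$. By (2.3), the vectors $\widehat\Sigma_k^{-1}d$ and $(S+r_kI)^{-1}d$ have relative difference $o_p(1)$. For $N_1=N_2$, $y$ is independent of $(S,d)$, and both EPMCs of a rule $w(S,d)'y>0$ equal
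$$E\Big[\Phi\Big(-\frac{w'(\mu_1-\mu_2)}{2\{(1+1/N)\,w'\Sigma w\}^{1/2}}\Big)\Big],$$
where $\Phi$ is the standard normal distribution function. The arguments of $\Phi$ for the two rules differ by $o_p(1)$, and bounded convergence completes the proof. ■
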